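\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Truncated posteriors]{Truncated Posteriors:\\ A Carath\'eodory Theorem for the Dirichlet Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Truncation levels for Bayesian nonparametric priors are usually chosen with error bounds that average over data drawn from the prior. We give bounds on the posterior error that hold for every data set and every base measure. They rest on a Carath\'eodory theorem for the Dirichlet process with concentration $\alpha$: if the likelihood is any function of $r$ linear functionals of the random measure, then the posterior expected number of atoms heavier than $\epsilon$ is at most $r+1+\alpha\log(1/\epsilon)$. In a mixture model with such a likelihood and $N$ observations, the posterior mean number of clusters exceeds the prior mean by at most $r+\alpha$. The total variation distance between the exact posterior and the $K$-atom posterior is at most $e(K+\alpha+3)N(\alpha/(1+\alpha))^{K-r}$. Apart from the leading factor, this is the a priori bound with $K-r$ in place of $K$. We show that the shift is necessary and find the worst-case truncation level. For the Pitman--Yor process we obtain bounds of the optimal order, in which $K$ is instead divided by $r+1$. The results extend to kernels of approximately low rank, such as the Gaussian. The proof integrates by parts along the solution of a linear program with random costs.
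\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

An analyst who clusters insurance claims, survey responses, or gene expression levels rarely knows how many groups are present. Bayesian nonparametric mixture models address this by providing infinitely many components, with weights given by a random probability measure such as the Dirichlet process \citep{Ferguson1973} or the Pitman--Yor process \citep{PY1997}. A computer can hold only finitely many of these components. Blocked Gibbs samplers \citep{IJ2001} and variational methods \citep{BJ2006} therefore list the atoms in a sequence and keep the first $K$.

The error of this \emph{truncation} is well understood before any data are seen. \citet{CHHB2019} bound it for a wide range of sequential representations of completely random measures (CRMs) and their normalizations (NCRMs); see also \citet{IJ2001}, \citet{LMC2019} and \citet{Nguyen2020}. For the Dirichlet process with concentration $\alpha$, the marginal laws of $N$ observations under the full and truncated models differ by at most $N(\alpha/(1+\alpha))^K$ in total variation. On this basis a multiple of $\log N$ atoms appears to be enough.

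The analyst, however, holds one data set, which need not resemble a draw from the prior, and wants the posterior to be accurate for that data set. The likelihood can give overwhelming weight to events that are rare a priori, including the event that many atoms are needed. \citet{CHHB2019} put the influence of observed data first among their open questions, and \citet{Zhu2020} call the unknown posterior error the major drawback of truncation. Once the latent clusters are given, the problem is straightforward. The difficulty is to bound how many clusters the data can force the posterior to create.

We show that under a Dirichlet process prior the answer is one for each linear functional on which the likelihood depends. We call the number $r$ of these functionals the \emph{rank}. Our contributions are as follows.
\begin{enumerate}
\item We prove that a likelihood of rank $r$ adds essentially at most $r$ atoms to a Dirichlet process (Theorems \ref{thm:atoms}--\ref{thm:clusters}). We assume no smoothness, identifiability, or prior mass condition, and nothing about how the data were generated.
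\item We bound the total variation distance between the full and truncated posteriors by the a priori bound at level $K-r$, times a factor linear in $K$ (Theorem \ref{thm:trunc}). The worst-case truncation level is $r+(\alpha+o(1))\log(N(r+1))$ (Corollary \ref{cor:threshold}). We also treat the Pitman--Yor process (Theorem \ref{thm:py}) and kernels of approximately low rank (Proposition \ref{prop:approx}).
\end{enumerate}

Earlier posterior guarantees are of a different kind. \citet{IJ2002} average the posterior error over the prior predictive distribution, and \citet{GK2002} truncate conditionally on the latent variables. \citet{LC2021} assess the error in network models from the output of a sampler. The closest result is due to \citet{Ascolani2026}, who shows that $O(\log N)$ components suffice asymptotically, under assumptions on the model and the data. Work on the posterior number of clusters has shown that it need not concentrate at the true number of components \citep{MH2014,Yang2019}; our bounds limit how large it can be. To our knowledge they are the first that are uniform over data sets, base measures, and kernels of a given rank.

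Our results are a Bayesian counterpart of the theorem of \citet{Lindsay1983}, who used Carath\'eodory's theorem to bound the number of atoms of the nonparametric maximum likelihood estimator by the number of distinct observations; see \citet{PW2020} for a refinement. Carath\'eodory's theorem says that \emph{some} measure with $r+1$ atoms matches $r$ given integrals. We show that a \emph{typical} Dirichlet process draw matching those integrals has hardly more large atoms than that. The proof borrows the conditioning argument of \citet{DFM1986} for linear programs with random costs.

Section \ref{sec:background} sets up the model and defines the rank. Section \ref{sec:atoms} bounds the posterior number of atoms and clusters, and Section \ref{sec:trunc} derives the truncation bounds. Section \ref{sec:summary} compares them with their a priori versions, and Section \ref{sec:discussion} describes what remains open. All proofs are in the appendices.

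\section{Background}\label{sec:background}

\subsection{Stick-breaking and truncation}

Fix a discount $d\in[0,1)$, a concentration $\alpha>-d$, and a probability measure $G$ on a measurable space $\Psi$. Let $V_k\sim\mathrm{Beta}(1-d,\alpha+kd)$ and $\psi_k\sim G$, all independent, and set
\[
R_k:=\prod_{j=1}^k(1-V_j),\qquad W_k:=V_kR_{k-1},\qquad
\Xi:=\sum_{k=1}^\infty W_k\delta_{\psi_k}.
\]
Then $\Xi$ is a Pitman--Yor process, and a Dirichlet process when $d=0$ \citep{Sethuraman1994}. Its truncation at level $K\ge1$ is
\[
\Xi_K:=\frac1{1-R_K}\sum_{k=1}^KW_k\delta_{\psi_k}.
\]
For $d=0$ this is the normalized truncation of the Bondesson representation of the gamma CRM studied by \citet{CHHB2019}, since that representation lists the atoms in size-biased order \citep{PPY1992}. The a priori truncation error is at most $NB_K$, where
\begin{equation}\label{eq:BK}
B_K:=\E R_K=\prod_{k=1}^K\frac{\alpha+kd}{\alpha+kd+1-d}.
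\end{equation}
If $d=0$, then $B_K=\rho^K$ with $\rho:=\alpha/(1+\alpha)$. If $d>0$, then $B_K$ is of order $(K+1)^{1-1/d}$.

In a mixture model, observation $n$ receives a label $z_n$, equal to $k$ with probability $W_k$, and is then drawn from a density $f(\cdot\mid\psi_{z_n})$. Let $\pi$ be the partition of $\{1,\dots,N\}$ induced by the labels, $C_N:=|\pi|$ the number of clusters, and $M:=\max_nz_n$ the largest label. The prior probability of a partition with $k$ blocks is \citep[Theorem 3.2]{Pitman2006}
\begin{equation}\label{eq:eppf}
p_\alpha(\pi)=\frac{\prod_{i=1}^{k-1}(\alpha+id)}{(\alpha+1)_{N-1}}\prod_{S\in\pi}(1-d)_{|S|-1},
\end{equation}
where $(x)_n:=x(x+1)\cdots(x+n-1)$.

The data $y_1,\dots,y_N$ are arbitrary and fixed. Write $f_n(\psi):=f(y_n\mid\psi)$ and
\[
\lambda(\pi):=\prod_{S\in\pi}\int\prod_{n\in S}f_n\,\dd G.
\]
So that the posterior exists, we assume that these integrals are finite and that $\lambda$ is not identically zero.

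The \emph{posterior} $\Pi$ is the law of $(V,\psi,z)$ whose density, with respect to the prior on $(V,\psi)$ and counting measure on $z$, is proportional to $\prod_nW_{z_n}f_n(\psi_{z_n})$. The \emph{truncated posterior} $\Pi_K$ is obtained by replacing each $W_k$ with $W_k\ind(k\le K)/(1-R_K)$. We study the \emph{a posteriori truncation error}
\[
\|\Pi-\Pi_K\|_{\TV}:=\sup_E|\Pi(E)-\Pi_K(E)|,
\]
which we set to $1$ if $\Pi_K$ cannot be normalized. The supremum is over all events involving the sticks, the atom locations, and the labels. The error is always at least $\Pi(M>K)$. The symbols $\E$ and $\PP$ without a subscript refer to the prior.

\subsection{The rank of a likelihood}

Write $P(\phi):=\int\phi\,\dd P$. A nonnegative function $L$ of a probability measure $P$ on $\Psi$ has \emph{rank at most $r$} if
\[
L(P)=\ell(P(\phi))
\]
for some $G$-integrable $\phi:\Psi\to\R^r$ and some measurable $\ell:\R^r\to[0,\infty)$. A mixture model has rank at most $r$ if the functions $1,f_1,\dots,f_N$ span a space of dimension at most $r+1$. Its likelihood $L(P)=\prod_nP(f_n)$ then has rank at most $r$.

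\begin{example}[Discrete data]\label{ex:discrete}
For any kernel, the rank is at most the number of distinct observed values, and hence at most $N$. A mixture of binomial distributions with $J$ trials has rank at most $J$, however large $N$ is.
\end{example}

\section{Posterior atom counts}\label{sec:atoms}

Throughout this section $d=0$. Everything rests on the following finite-dimensional inequality, proved in Appendix \ref{app:proto}. The other results of the section are proved in Appendix \ref{app:atoms}. For $n\ge2$, let
\[
\Delta_n:=\Big\{w\in(0,1)^n:\sum_jw_j=1\Big\},\qquad
\mu(\dd w):=\frac{\dd w_1\cdots\dd w_{n-1}}{w_1\cdots w_n}.
\]

\begin{lemma}[Simplex inequality]\label{lem:proto}
Let $A$ be a $q\times n$ matrix of rank $q$ whose row space contains $(1,\dots,1)$, and let $\ell\ge0$ be a bounded $C^1$ function on $\R^q$. Let $u>0$ and $\kappa\ge0$ be $C^1$ functions on $(0,1]$, with $u$ nondecreasing. Suppose that
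\[
g(t):=-t\kappa'(t)\qquad\text{and}\qquad h(t):=tu'(t)/u(t)
\]
are bounded, that $g\le g_*$, and that $(1+\sum_j\kappa(w_j))\prod_ju(w_j)$ is $\mu$-integrable. Then the measure $\Lambda(\dd w):=\ell(Aw)\prod_ju(w_j)\,\mu(\dd w)$ satisfies
\begin{equation}\label{eq:proto}
\int\sum_{j=1}^ng(w_j)\,\dd\Lambda\le q\,g_*\Lambda(\Delta_n)+\int\sum_{j=1}^n\kappa(w_j)h(w_j)\,\dd\Lambda .
\end{equation}
\end{lemma}

The idea is to shrink each weight $w_j$ at relative rate $\kappa(w_j)$. This changes $Aw$, but by Carath\'eodory's theorem the change can be undone by increasing only $q$ of the weights. The likelihood does not see the combined motion. The $q$ weights must be chosen so that the divergence of the motion can be controlled. We choose them by a linear program in which coordinate $j$ has an exponential cost with rate $w_j$. When $q=1$, this is Gumbel-max sampling of a single atom, the device that \citet{CHHB2019} use for their a priori NCRM bounds.

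\subsection{General likelihoods}

\begin{theorem}[Carath\'eodory theorem for the Dirichlet process]\label{thm:atoms}
Let $L$ have rank at most $r$, with $0<\E L(\Xi)<\infty$. Then for all $\epsilon\in(0,1)$,
\[
\frac{\E\big[L(\Xi)\,\#\{k:W_k>\epsilon\}\big]}{\E L(\Xi)}\le r+1+\alpha\log\frac1\epsilon .
\]
\end{theorem}

\begin{remark}
Since $\ell$ is arbitrary, the same bound holds almost surely for the conditional expectation given the exact value of $\Xi(\phi)$. As $\alpha\to0$ it tends to Carath\'eodory's $r+1$. The case $r=0$ is classical and is reflected in the Feller coupling \citep{ABT2003}. The theorem also applies to the normalized weights of a gamma CRM $\Theta$ with likelihood $\ell(\Theta(\phi))$, because the total mass of $\Theta$ is independent of its normalization and can be integrated out.
\end{remark}

To obtain tail bounds, we control how fast the evidence can grow with the concentration. Let $m(\alpha):=\E L(\Xi)$ and $m_K(\alpha):=\E L(\Xi_K)$, with $G$ held fixed.

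\begin{theorem}[Growth of the evidence]\label{thm:evidence}
Let $L$ have rank at most $r$. Then for all $\alpha>0$ and $K\ge1$,
\begin{align}
m(\alpha+\beta)&\le(1+\beta/\alpha)^r\,e^{\beta}\,m(\alpha),&&\beta>0,\label{eq:evid}\\
m_K(\alpha+\beta)&\le(1+\beta/\alpha)^r\,\big(e(\alpha+3)\big)^{\beta}\,m_K(\alpha),&&0<\beta\le1.\label{eq:evidK}
\end{align}
\end{theorem}

\subsection{Mixture models}

\begin{theorem}[Posterior number of clusters]\label{thm:clusters}
In a mixture model of rank at most $r$, for all $t\ge1$,
\begin{equation}\label{eq:pgf}
\E_\Pi\big[t^{C_N}\big]\le t^r\,e^{\alpha(t-1)}\,\E\big[t^{C_N}\big],\qquad\text{where}\quad
\E\big[t^{C_N}\big]=\frac{(t\alpha)_N}{(\alpha)_N}.
\end{equation}
In particular, $\E_\Pi C_N\le\E C_N+r+\alpha$.
\end{theorem}

Thus $C_N$ obeys, a posteriori, the upper Chernoff bounds of the sum of $r$, a Poisson variable with mean $\alpha$, and an independent prior copy of $C_N$. Proposition \ref{prop:lower} below shows that the bound on the mean is sharp to within $2\alpha$ whenever $r\le N/2$.

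\begin{example}[Discrete data, continued]
If the data take $J$ distinct values, then for every kernel and base measure,
\[
\E_\Pi C_N\le J+1+\alpha+\alpha\log(1+N/\alpha).
\]
Lindsay's bound for the maximum likelihood estimator is $J$.
\end{example}

\subsection{Hyperpriors}

By \eqref{eq:evid}, the function $\alpha^{-r}e^{-\alpha}m(\alpha)$ is nonincreasing. Suppose that $\alpha$ has a $\mathrm{Gamma}(a,b)$ prior with rate $b>1$. Its posterior density is then a nonincreasing multiple of the $\mathrm{Gamma}(a+r,b-1)$ density. So the posterior of $\alpha$ is stochastically smaller than $\mathrm{Gamma}(a+r,b-1)$, for every data set of rank at most $r$.

\section{Truncation analysis}\label{sec:trunc}

We now bound the a posteriori error in mixture models. Proofs are in Appendix \ref{app:trunc}.

\subsection{The Dirichlet process}

\begin{theorem}[A posteriori truncation error]\label{thm:trunc}
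Let $d=0$. In every mixture model of rank at most $r$, for all $N,K\ge1$,
\[
\|\Pi-\Pi_K\|_{\TV}\le e\,(K+\alpha+3)\,N\left(\frac{\alpha}{1+\alpha}\right)^{K-r}.
\]
\end{theorem}

Data with $r$ isolated outliers show that the shift by $r$ cannot be avoided. We state this for general $d$.

\begin{proposition}[Lower bound]\label{prop:lower}
Let $d\in[0,1)$, $0\le r<N$, and $K\ge r$. There is a sequence of mixture models of rank at most $r$ with the following properties.
\begin{enumerate}
\item The posterior law of $C_N-r$ converges to the prior law of $C_{N-r}$ with concentration $\alpha+rd$.
\item $\liminf\Pi(M>K)\ge1-\E\big[(1-R_K/R_r)^{N-r}\big]$.
\end{enumerate}
The last expression is asymptotic to $(N-r)B_K/B_r$ as $K\to\infty$.
\end{proposition}

For $d=0$ we have $(N-r)B_K/B_r=(N-r)\rho^{K-r}$. So when $r\le N/2$ and $K$ is large, Theorem \ref{thm:trunc} is sharp up to a factor of order $K$. As $N\to\infty$, the worst-case error has a sharp threshold.

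\begin{corollary}[Worst-case truncation level]\label{cor:threshold}
Let $d=0$, and fix $\alpha,c>0$. Let $r=r_N\le N/2$ and $K=r+\lceil c\log(N(r+1))\rceil$. As $N\to\infty$, the supremum of $\|\Pi-\Pi_K\|_{\TV}$ over all mixture models of rank at most $r$ tends to $0$ if $c>\alpha$ and to $1$ if $c<\alpha$.
\end{corollary}

\subsection{The Pitman--Yor process}

When $d>0$, each additional cluster raises the rate at which further clusters form, so the rank acts multiplicatively. We can still use Theorem \ref{thm:evidence}, because it places no regularity condition on the base measure and a Pitman--Yor process is a linear image of a Dirichlet process on a larger space.

\begin{theorem}[Power-law priors]\label{thm:py}
Let $0<d<1$ and $\alpha>-d$. There is a constant $c_{\alpha,d}$, depending only on $\alpha$ and $d$, such that in every mixture model of rank at most $r$,
\[
\E_\Pi\big[C_N^{1/d}\big]\le c_{\alpha,d}\,N(r+1)^{1/d-1}
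\qquad\text{and}\qquad
\Pi(M>K)\le c_{\alpha,d}\,N\left(\frac{K}{r+1}\right)^{1-1/d}.
\]
\end{theorem}

\begin{remark}
The probability $\Pi(M>K)$ is exactly the total variation error of the truncation that discards the tail atoms without renormalizing, since that truncation yields the posterior $\Pi(\cdot\mid M\le K)$. By Jensen's inequality, $\E_\Pi C_N=O(N^d(r+1)^{1-d})$. For $r\le N/2$, Proposition \ref{prop:lower} shows that this order is attained, by the standard formula for the prior mean of $C_N$ \citep[Section 3.3]{Pitman2006}. It also shows that the bound on $\Pi(M>K)$ is attained up to a constant for large $K$.
\end{remark}

\subsection{Approximate rank}

With continuous data the exact rank is often $N$. It is enough, however, for the model to be close to one of low rank.

\begin{proposition}[Stability]\label{prop:approx}
Let $\tilde\lambda$ be the function $\lambda$ of some mixture model of rank at most $r$. Suppose that $c\tilde\lambda(\pi)\le\lambda(\pi)\le Dc\tilde\lambda(\pi)$ for all $\pi$, where $c>0$ and $D\ge1$. Then \eqref{eq:pgf} and the bounds of Theorems \ref{thm:trunc} and \ref{thm:py} hold with their right-hand sides multiplied by $D$. The convergence to $0$ in Corollary \ref{cor:threshold} holds uniformly over such models if $D$ is bounded.
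\end{proposition}

\begin{example}[Gaussian location mixtures]\label{ex:gauss}
Let $f(y\mid\psi)\propto e^{-|y-\psi|^2/2}$ on $\R^p$. Assume only that $|y_n|\le a$ for all $n$ and that $G(|\psi|\le a)\ge\delta>0$. We use the standard polynomial approximation of the kernel \citep{GvdV2001}.

Put $H:=3a+\sqrt{2\log(N/\delta)}$. Then $e^{-|y_n-\psi|^2/2}$ is at least $e^{-2a^2}$ for $|\psi|\le a$ and at most $e^{-2a^2}\delta/N$ for $|\psi|>H$. So restricting an integral in $\lambda$ to $|\psi|\le H$ reduces it by a factor of at most $1+1/N$. Let $J$ be the least nonnegative integer with $e^{aH}(aH)^{J+1}/(J+1)!\le1/(2N)$, and set
\[
\tilde f_n(\psi):=\ind(|\psi|\le H)\,e^{-(|y_n|^2+|\psi|^2)/2}\sum_{j=0}^J\frac{\ip{y_n}{\psi}^j}{j!}.
\]
By Taylor's theorem, $\tilde f_n$ has relative error at most $1/(2N)$ on $|\psi|\le H$. Proposition \ref{prop:approx} therefore applies with $r=\binom{J+p}{p}$ and $D=2e^{3/2}<9$.

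For fixed $a$ and $\delta$ we have $J=O(\log N/\log\log N)$, so in one dimension $r=o(\log N)$. Hence for every $c>\alpha$, with $K=\lceil c\log N\rceil$,
\[
\Pi(C_N>K)\le\|\Pi-\Pi_K\|_{\TV}\longrightarrow0
\]
uniformly over all data in $[-a,a]$ and all such $G$. To first order, no bounded data set needs more atoms than the $\alpha\log N$ that a sample from the prior occupies. If $a=O(\sqrt{\log N})$, as for sub-Gaussian samples, then $J=O(\log N)$ and $O((\log N)^p)$ atoms suffice.
\end{example}

\section{Summary of results}\label{sec:summary}

Table \ref{tbl:results} sets the a posteriori bounds beside the a priori ones. The practical rule is to compute a truncation level from the prior and then adjust for the rank. For the Dirichlet process, add $r$, with a further margin of order $\log K$. For the Pitman--Yor process, multiply by a constant times $r+1$.

\begin{table}[ht]
\caption{Bounds before and after observing data of rank $r$. Multiplicative constants depending on $\alpha$ and $d$ are omitted, except in the first row.}\label{tbl:results}
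\small
\begin{tabular}{l|l|l|l}
Prior & Quantity & A priori & A posteriori, any data\\ \hline
Dirichlet & mean of $C_N$ & $\E C_N$ & $\E C_N+r+\alpha$\\
 & truncation error & $N\rho^K$ & $KN\rho^{K-r}$\\ \hline
Pitman--Yor & mean of $C_N$ & $N^d$ & $N^d(r+1)^{1-d}$\\
 & probability of $M>K$ & $NK^{1-1/d}$ & $N(K/(r+1))^{1-1/d}$
\end{tabular}
\end{table}

\section{Discussion}\label{sec:discussion}

We have shown that for Dirichlet and Pitman--Yor mixtures, the worst effect that data can have on truncation is determined by the rank of the likelihood. Several limitations remain.

First, the results do not cover general CRMs. Lemma \ref{lem:proto} needs the weight $u$ to be nondecreasing, and we reach the Pitman--Yor process only through its special relation to the Dirichlet process. We do not know the corresponding bounds for normalized generalized gamma mixtures or for beta-Bernoulli feature models. For $d>0$ we have also not treated the renormalized truncation.

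Second, the rank is a worst-case measure. Particular data sets may need far fewer atoms. In high dimensions even the approximate rank may be close to $N$, and the bounds then say little.

Finally, we conjecture that the factor $e^\beta$ in \eqref{eq:evid} can be removed. That would give $\E_\Pi C_N\le\E C_N+r$ in every Dirichlet process mixture of rank at most $r$.

\appendix

\section{Proof of the simplex inequality}\label{app:proto}

\begin{proof}[Proof of Lemma \ref{lem:proto}]
\emph{Step 1: a linear program.} For $\zeta\in[0,\infty)^n$ and $c\in\R^n$, consider the problem
\begin{equation}\label{eq:lp}
\text{minimize }\ip cx\quad\text{subject to}\quad Ax=A\zeta,\quad x\ge0.
\end{equation}
The feasible set contains $\zeta$, and it is compact because the constraints fix $\sum_jx_j$.

A \emph{basis} is a set $B$ of $q$ columns such that the submatrix $A_B$ is invertible. Let $P_B\zeta$ be the unique vector supported on $B$ with $AP_B\zeta=A\zeta$. The matrix $P_B$ has $j$th diagonal entry $\ind(j\in B)$. Define the \emph{reduced costs}
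\[
s^B(c):=c-A^\top(A_B^\top)^{-1}c_B.
\]
They vanish on $B$, and $c-s^B(c)$ lies in the row space of $A$. Hence
\begin{equation}\label{eq:reduced}
\ip cx=\ip c{P_B\zeta}+\ip{s^B(c)}x\qquad\text{whenever }Ax=A\zeta.
\end{equation}
We use the standard fact that a feasible, bounded program of the form \eqref{eq:lp} has a basis with $P_B\zeta\ge0$ and $s^B(c)\ge0$ \citep[Chapter 3]{BT1997}.

Call $c$ \emph{generic} if $s^B_j(c)\ne0$ for all bases $B$ and all $j\notin B$. This excludes finitely many hyperplanes. For generic $c$, \eqref{eq:reduced} shows that the minimizer $x(\zeta,c)$ is unique, and that it equals $P_B\zeta$ for every $B$ with $P_B\zeta\ge0$ and $s^B(c)\ge0$. So $x(\cdot,c)$ is linear on each of finitely many closed convex cones that cover $[0,\infty)^n$. It is therefore Lipschitz, with a constant that does not depend on $c$.

To select a single optimal basis, fix $\xi\in(0,\infty)^n$ with $(P_B\xi)_j\neq0$ for all $B$ and all $j\in B$. This again excludes finitely many hyperplanes. Given $\zeta$, the numbers $(P_B(\zeta+\eta\xi))_j$ with $j\in B$ are nonzero and of constant sign for all small $\eta>0$. Call $B$ \emph{admissible for $\zeta$} if they are all positive. Admissibility does not involve $c$.

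For generic $c$, exactly one admissible basis has $s^B(c)\ge0$. It exists by the standard fact applied to $\zeta+\eta\xi$. It is unique because it must be the support of $x(\zeta+\eta\xi,c)$. Denote it by $B(\zeta,c)$. Letting $\eta\to0$ gives $x(\zeta,c)=P_{B(\zeta,c)}\zeta$.

\emph{Step 2: random costs.} This step is the argument of \citet{DFM1986}. For $w\in\Delta_n$, let $\E_w$ denote expectation when the $c_j$ are independent exponential variables with rates $w_j$. Fix $\zeta$ and a basis $B$ admissible for $\zeta$. Up to a null set,
\[
\{B(\zeta,c)=B\}=\{c_j>t_j\text{ for all }j\notin B\},\qquad t:=A^\top(A_B^\top)^{-1}c_B.
\]
Given $c_B$ and this event, each $c_j$ with $j\notin B$ is an exponential variable conditioned to exceed $t_j$. So $s^B_j(c)=c_j-t_j$ has conditional mean $1/w_j+\max(-t_j,0)\ge1/w_j$. Take $x=\zeta$ in \eqref{eq:reduced} and use $\zeta\ge0$ to obtain
\begin{equation}\label{eq:dfm}
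\E_w\ip c{\zeta-x(\zeta,c)}\ge\E_w\sum_{j\notin B(\zeta,c)}\frac{\zeta_j}{w_j}.
\end{equation}

\emph{Step 3: a vector field.} Put $\zeta_j(w):=w_j\kappa(w_j)$, so that $\partial_j\zeta_j=\kappa(w_j)-g(w_j)$. For generic $c$, let
\[
v_c(w):=x(\zeta(w),c)-\zeta(w).
\]
This field is locally Lipschitz on $\Delta_n$. It takes values in $\ker A$, which is contained in the tangent space $T:=\{v:\sum_jv_j=0\}$.

On the set of $w$ where $B(\zeta(w),c)=B$, the field $v_c$ agrees with the $C^1$ field $(P_B-I)\zeta(w)$. Their derivatives along $T$ therefore agree almost everywhere on that set. The Jacobian matrix $(P_B-I)\operatorname{diag}(\partial_j\zeta_j)$ has range in $T$, so its trace on $T$ equals its trace on $\R^n$. Thus the divergence of $v_c$ on $\Delta_n$ is, almost everywhere,
\[
\dv v_c(w)=\sum_{j\notin B(\zeta(w),c)}\big(g(w_j)-\kappa(w_j)\big).
\]
When we add \eqref{eq:dfm}, the terms in $\kappa$ cancel. For almost every $w$,
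\begin{equation}\label{eq:div}
\E_w\big[\dv v_c(w)-\ip c{v_c(w)}\big]\ge\E_w\sum_{j\notin B(\zeta(w),c)}g(w_j)\ge\sum_{j=1}^ng(w_j)-q\,g_*.
\end{equation}

\emph{Step 4: integration by parts.} Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(0,1]$ and $\chi=1$ on $[2,\infty)$. For $\epsilon>0$, set
\[
F(w):=\prod_ju(w_j)\chi(w_j/\epsilon),\qquad\Phi(w):=\ell(Aw)F(w).
\]
The function $\Phi$ has compact support in $\Delta_n$. So for each generic $c$, the divergence of $\Phi e^{-\ip wc}v_c$ has Lebesgue integral zero over $\Delta_n$:
\[
\int_{\Delta_n}\Big(\Phi\cdot\big(\dv v_c-\ip c{v_c}\big)+\ip{\nabla\Phi}{v_c}\Big)e^{-\ip wc}\,\dd w=0.
\]
The integrand is bounded by a constant times $(1+|c|)e^{-\epsilon\sum_jc_j}$. We may therefore integrate over $c\in(0,\infty)^n$ and exchange the integrals. Since $e^{-\ip wc}$ is the density of $c$ under $\E_w$ divided by $\prod_jw_j$, \eqref{eq:div} gives
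\[
\int\Phi\cdot\Big(\sum_jg(w_j)-q\,g_*\Big)\dd\mu\le-\int\E_w\ip{\nabla\Phi}{v_c}\,\dd\mu.
\]
Because $Av_c=0$, the factor $\ell(Aw)$ has zero derivative along $v_c$. Because $\nabla F\ge0$ and $x(\zeta,c)\ge0$,
\[
-\ip{\nabla F}{v_c}\le\ip{\nabla F}{\zeta(w)}\le\prod_iu(w_i)\sum_j\kappa(w_j)\big(h(w_j)+2\|\chi'\|_\infty\ind(w_j\le2\epsilon)\big).
\]
Letting $\epsilon\to0$ and using dominated convergence yields \eqref{eq:proto}.
\end{proof}

\section{Proofs of the atom count bounds}\label{app:atoms}

\subsection{Reductions}

Once denominators are cleared, each inequality in Theorems \ref{thm:atoms} and \ref{thm:evidence} compares the integrals of $\ell$ against two finite measures on $\R^r$. It is therefore enough to treat smooth, compactly supported $\ell\ge0$, and we assume this in the proofs of those theorems.

For $w\in\Delta_n$, define the symmetric function
\[
\bar\ell(w):=\E\,\ell\Big(\sum_{j=1}^nw_j\phi(\psi_j)\Big).
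\]
For fixed locations $\psi_j$, apply Lemma \ref{lem:proto} with $A$ a maximal independent set of rows of the matrix whose columns are $(1,\phi(\psi_j))$. Then $q\le r+1$. Averaging over the locations shows that, if $g_*\ge0$,
\begin{equation}\label{eq:averaged}
\text{\eqref{eq:proto} holds with $\bar\ell(w)$ in place of $\ell(Aw)$ and $r+1$ in place of $q$.}
\end{equation}

We use the finite Dirichlet approximation \citep{IZ2002}, coupled to $\Xi$ as follows. Let $I_1,I_2,\dots$ be independent and uniform on $\{1,\dots,n\}$, and set
\[
w_j:=\sum_kW_k\ind(I_k=j),\qquad k(j):=\min\{k:I_k=j\},\qquad\Xi^{(n)}:=\sum_{j=1}^nw_j\delta_{\psi_{k(j)}}.
\]
Then $w$ is Dirichlet with all parameters $\alpha/n$. Its law is proportional to $\prod_ju(w_j)\,\mu(\dd w)$ with $u(t)=t^{\alpha/n}$, for which $h\equiv\alpha/n$. The $n$ locations are independent draws from $G$, independent of $w$. For fixed $J$, the indices $I_1,\dots,I_J$ are distinct with probability at least $1-J^2/n$. So
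\[
\E|\Xi^{(n)}(\phi)-\Xi(\phi)|\le2G(|\phi|)(\rho^J+J^2/n)\qquad\text{for every }J,
\]
and hence $L(\Xi^{(n)})\to L(\Xi)$ in mean.

\subsection{The full process}

\begin{proof}[Proof of Theorem \ref{thm:atoms}]
Let $g$ be continuous with $0\le g(t)\le\ind(t>\epsilon)$, and put $\kappa(t):=\int_t^1g(s)\,\dd s/s\le\log(1/\epsilon)$. Apply \eqref{eq:averaged} with $u(t)=t^{\alpha/n}$ and $g_*=1$, and let $g$ increase to the indicator. This gives
\[
\E\big[L(\Xi^{(n)})\,\#\{j:w_j>\epsilon\}\big]\le\big(r+1+\alpha\log(1/\epsilon)\big)\,\E L(\Xi^{(n)}).
\]
When $I_1,\dots,I_J$ are distinct, the count on the left is at least $\#\{k\le J:W_k>\epsilon\}$. Let $n\to\infty$ and then $J\to\infty$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:evid}]
Let
\[
m^{(n)}(\alpha):=\E L(\Xi^{(n)})=\frac{\Gamma(\alpha)}{\Gamma(\alpha/n)^n}\int\bar\ell(w)\prod_jw_j^{\alpha/n}\,\mu(\dd w).
\]
If this vanishes for one $\alpha$, it vanishes for all $\alpha$, so assume it is positive. Let $U$ be the mean of $(\alpha/n)\sum_j\log(1/w_j)$ under the probability measure proportional to the integrand. Write $\digamma:=\Gamma'/\Gamma$. Using $x\digamma(x)=x\digamma(x+1)-1$, we find
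\begin{equation}\label{eq:score}
\alpha\frac{\dd}{\dd\alpha}\log m^{(n)}(\alpha)=\alpha\digamma(\alpha+1)-\alpha\digamma(1+\alpha/n)+n-1-U.
\end{equation}

We bound $U$ from below by \eqref{eq:averaged} with $g_*=1$. If $\alpha\le1$, take $\kappa(t)=-\log t$. Then $g\equiv1$, and we get $n\le r+1+U$. If $\alpha>1$, take $\kappa(t)=\alpha t-1-\log(\alpha t)\ge0$. Then $g(t)=1-\alpha t$, and we get
\[
n-\alpha\le r+1+\alpha^2/n-\alpha-\alpha\log\alpha+U.
\]
In both cases $U\ge n-r-1+\alpha\log^+\alpha-\alpha^2/n$.

Next, $\digamma(\alpha+1)-\digamma(1)-\log^+\alpha\le1$. Indeed, the left side equals $1$ at $\alpha=1$, increases for $\alpha<1$, and decreases for $\alpha>1$ because $\digamma'(\alpha+1)\le1/\alpha$. Since $\digamma(1+\alpha/n)\ge\digamma(1)$, \eqref{eq:score} gives
\[
\frac{\dd}{\dd\alpha}\log m^{(n)}(\alpha)\le\frac r\alpha+1+\frac\alpha n.
\]
Integrate from $\alpha$ to $\alpha+\beta$, exponentiate, and let $n\to\infty$.
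\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clusters}]
For $L(P)=\prod_nP(f_n)$ we have $m(\alpha)=\sum_\pi p_\alpha(\pi)\lambda(\pi)$. By \eqref{eq:eppf} with $d=0$,
\[
t^{|\pi|}p_\alpha(\pi)=\frac{(t\alpha)_N}{(\alpha)_N}\,p_{t\alpha}(\pi),\qquad\text{so}\qquad
\E_\Pi\big[t^{C_N}\big]=\frac{(t\alpha)_N}{(\alpha)_N}\cdot\frac{m(t\alpha)}{m(\alpha)}.
\]
Now \eqref{eq:pgf} follows from \eqref{eq:evid}. Both sides of \eqref{eq:pgf} equal $1$ at $t=1$, and comparing their derivatives there bounds the mean.
\end{proof}

\subsection{The truncated process}

\begin{proof}[Proof of \eqref{eq:evidK}]
The function $m_1$ is constant, so let $K\ge2$. We may again assume $m_K>0$.

We first derive a symmetric formula for $m_K$. Write $R=R_K$, $w_k=W_k/(1-R)$, and $\eta=R/(1-R)$. The density of $(W_1,\dots,W_K)$ is
\[
\frac{\alpha^KR^{\alpha-1}}{W_1\cdots W_K}\prod_{k=1}^K\frac{W_k}{R+W_k+\dots+W_K}.
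\]
The last product is the probability that independent exponential clocks with rates $w_1,\dots,w_K,\eta$ ring in that order. Its sum over the $K!$ orderings of the $W_k$ is the probability that the clock with rate $\eta$ rings last, namely
\[
\int_0^\infty\eta e^{-\eta\tau}\prod_k(1-e^{-\tau w_k})\,\dd\tau.
\]
Also $\dd W/\prod_kW_k=\mu(\dd w)\,\dd R/(1-R)$ and $\dd R/(R(1-R))=\dd\eta/\eta$. Since $\bar\ell$ is symmetric, the substitution $\sigma=\eta\tau$ gives
\begin{equation}\label{eq:mK}
m_K(\alpha)=\frac{\alpha^K}{K!}\int_0^\infty\!\!\int_0^\infty e^{-\sigma}(1+\tau/\sigma)^{-\alpha}Z(\tau)\,\dd\sigma\,\frac{\dd\tau}\tau,
\end{equation}
where
\[
Z(\tau):=\int_{\Delta_K}\bar\ell(w)\prod_{k=1}^K(1-e^{-\tau w_k})\,\mu(\dd w).
\]
We have $(1-e^{-\tau t})/t\le\min(\tau,1/t)$, and some $w_k$ is at least $1/K$. Hence $Z(\tau)=O(\tau^K)$ as $\tau\to0$ and $Z(\tau)=O((\log\tau)^{K-1})$ as $\tau\to\infty$.

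Next we show that $Z$ grows quickly. Apply \eqref{eq:averaged} with $n=K$ and
\[
u(t)=1-e^{-\tau t},\qquad h(t)=\frac{\tau t}{e^{\tau t}-1},\qquad g=1-h,\qquad\kappa(t)=\int_t^1g(s)\frac{\dd s}s.
\]
Define $\omega(\tau):=1+\log\big(\tau/(1-e^{-\tau})\big)$. Then $\kappa\le\kappa(0+)=\omega(\tau)-1$. As $g$ is increasing, we may take $g_*=g(1)=\tau\omega'(\tau)\in[0,1]$, and then $(r+1)g_*\le r+\tau\omega'$. Moreover $\Lambda(\Delta_K)=Z$ and $\int\sum_kh(w_k)\,\dd\Lambda=\tau Z'$. So
\[
KZ-\tau Z'\le(r+\tau\omega')Z+(\omega-1)\tau Z',
\]
that is,
\begin{equation}\label{eq:Zgrowth}
(K-r)Z\le\tau(\omega Z)'.
\end{equation}

Let $Q$ be the probability measure on $(\sigma,\tau)$ proportional to the measure integrated in \eqref{eq:mK}. Multiply \eqref{eq:Zgrowth} by $e^{-\sigma}(1+\tau/\sigma)^{-\alpha}/\tau$, integrate by parts in $\tau$, and then integrate in $\sigma$. The boundary terms vanish by the growth bounds on $Z$. We obtain
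\[
K-r\le\alpha\,\E_Q\Big[\omega(\tau)\frac\tau{\sigma+\tau}\Big]\le\alpha\,\E_Q\,\omega(\tau).
\]
Now $\omega(\tau)\le1+\log(1+\tau)\le1+\log(1+\tau/\sigma)+\log(1+\sigma)$. Given $\tau$, the $Q$-density of $\sigma$ is proportional to the $\mathrm{Gamma}(\alpha+1,1)$ density times the decreasing function $(\sigma+\tau)^{-\alpha}$. So $\E_Q\sigma\le\alpha+1$, and $\E_Q\log(1+\sigma)\le\log(\alpha+2)$ by Jensen's inequality. Differentiating \eqref{eq:mK}, we conclude that
\[
\frac{\dd}{\dd\alpha}\log m_K(\alpha)=\frac K\alpha-\E_Q\log(1+\tau/\sigma)\le\frac r\alpha+1+\log(\alpha+2).
\]
Integrating from $\alpha$ to $\alpha+\beta\le\alpha+1$ gives \eqref{eq:evidK}.
\end{proof}

\section{Proofs of the truncation bounds}\label{app:trunc}

\subsection{Labels given the partition}

After the locations are integrated out, the posterior law of $(V,z)$ is its prior law reweighted by $\lambda(\pi)$. So the conditional law of the labels given $\pi$ is the same under the prior and the posterior. Descriptions of this law are known; see, for example, \citet{PYak2017}. We derive the one we need.

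\begin{lemma}\label{lem:labels}
Given $\pi$ with $k$ blocks, the labels can be generated as follows. Give each block $S$ an independent exponential clock with rate $|S|-d$. Run an independent pure birth process whose rate after $i$ births is $\alpha+(k+i)d$. The label of $S$ is the position of its ring in the ordered list of all rings and births. Consequently,
\begin{equation}\label{eq:labels}
\PP(M>K\mid\pi)\le\min(k,K)\,B_K/B_{k-1}.
\end{equation}
\end{lemma}

\begin{proof}
For labels $z$ that induce $\pi$, let $n_j:=\#\{n:z_n=j\}$ and $N_j:=\#\{n:z_n\ge j\}$. Then
\begin{align*}
\PP(z)&=\prod_{j=1}^M\E\big[V_j^{n_j}(1-V_j)^{N_{j+1}}\big]
=\prod_{j=1}^M\frac{(1-d)_{n_j}(\alpha+jd)_{N_{j+1}}}{(\alpha+1+(j-1)d)_{N_j}}\\
&=\frac{\prod_{S\in\pi}(1-d)_{|S|}}{(\alpha+1)_N}\prod_{j=1}^{M-1}\frac{\alpha+jd}{\alpha+jd+N_{j+1}}.
\end{align*}
Dividing by \eqref{eq:eppf} gives
\[
\PP(z\mid\pi)=\frac{\prod_{S\in\pi}(|S|-d)\prod_{i=k}^{M-1}(\alpha+id)}{\prod_{j=1}^M(\alpha+(j-1)d+N_j)}.
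\]
This is the probability of the corresponding sequence of rings and births, since the total rate just before the $j$th event is $\alpha+(j-1)d+N_j$.

If $k>K$, the right side of \eqref{eq:labels} is at least $1$. If $k\le K$, then $M>K$ requires that some clock be preceded by at least $K-k+1$ births. For the clock of $S$, this has probability
\[
\prod_{i=k}^K\frac{\alpha+id}{\alpha+id+|S|-d}\le\frac{B_K}{B_{k-1}}.
\]
A union bound over the blocks finishes the proof.
\end{proof}

\subsection{Dirichlet process truncation}

\begin{proof}[Proof of Theorem \ref{thm:trunc}]
Apply \eqref{eq:labels}, and then \eqref{eq:pgf} with $t=1/\rho=1+1/\alpha$:
\begin{equation}\label{eq:first}
\Pi(M>K)\le K\rho^{K+1}\,\E_\Pi\big[\rho^{-C_N}\big]\le eK\rho^{K-r}\,\frac{\alpha+N}{\alpha+1}\le eKN\rho^{K-r}.
\end{equation}
If $\Pi(M>K)=1$, the theorem follows. Otherwise $\Pi^-:=\Pi(\cdot\mid M\le K)$ and $\Pi_K$ are well defined, and $\|\Pi-\Pi^-\|_{\TV}=\Pi(M>K)$.

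The density of $\Pi^-$ with respect to $\Pi_K$ is proportional to $(1-R_K)^N\le1$. Hence $\Pi_K\ge\E_{\Pi_K}[(1-R_K)^N]\,\Pi^-$ as measures, and so
\begin{equation}\label{eq:split}
\|\Pi-\Pi_K\|_{\TV}\le\Pi(M>K)+\E_{\Pi_K}\big[1-(1-R_K)^N\big].
\end{equation}

For $0<\beta\le1$ we have $1-(1-R_K)^N\le(NR_K)^\beta$. Multiplying the $\mathrm{Beta}(1,\alpha)$ density by $(1-v)^\beta$ gives $\alpha/(\alpha+\beta)$ times the $\mathrm{Beta}(1,\alpha+\beta)$ density. Therefore, by \eqref{eq:evidK}, the last term of \eqref{eq:split} is at most
\begin{equation}\label{eq:second}
N^\beta\Big(\frac\alpha{\alpha+\beta}\Big)^K\frac{m_K(\alpha+\beta)}{m_K(\alpha)}\le\big(e(\alpha+3)N\big)^\beta\Big(\frac\alpha{\alpha+\beta}\Big)^{K-r}.
\end{equation}
Take $\beta=1$ and add \eqref{eq:first}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
For $r=0$, take $f_n\equiv1$. For $r\ge1$, let $\Psi=\{0,\dots,r\}$ and $f(y\mid\psi)=\ind(y=\psi)$. Let $G$ give mass $1-\delta$ to $0$ and mass $\delta/r$ to each other point. Take $y_n=n$ for $n\le r$ and $y_n=0$ for $n>r$. The rank is $r$.

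We have $\lambda(\pi)=(\delta/r)^r(1-\delta)^{|\pi|-r}$ if $1,\dots,r$ are singletons in $\pi$, and $\lambda(\pi)=0$ otherwise. As $\delta\to0$, the posterior law of $\pi$ therefore converges to the prior conditioned on these being singletons. By \eqref{eq:eppf}, the partition of the other $N-r$ observations then has law $p_{\alpha+rd}$. This proves the first claim.

In this limit, delete the $r$ singleton clocks from the construction in Lemma \ref{lem:labels}. What remains is the same construction with concentration $\alpha+rd$. Hence $M\ge r+M'$, where $M'$ is the largest of $N-r$ labels drawn from the prior with that concentration. The sticks of that prior are distributed as $V_{r+1},V_{r+2},\dots$. So $\PP(M'>K-r)=1-\E(1-X)^{N-r}$ with $X:=R_K/R_r$, which proves the second claim.

Finally, $\E X=B_K/B_r$, and
\[
\frac{\E X^2}{\E X}=\prod_{k=r+1}^K\frac{\alpha+kd+1}{\alpha+kd+2-d}\longrightarrow0\qquad\text{as }K\to\infty.
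\]
The asymptotic statement follows from $nx-n^2x^2/2\le1-(1-x)^n\le nx$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:threshold}]
For $d=0$, the births in Lemma \ref{lem:labels} form a Poisson process with rate $\alpha$. Let $T$ be the time of the last ring. Given $\pi$ and $T$, the variable $M-k$ is Poisson with mean $\alpha T$.

Let $c>\alpha$. Choose $\beta\in(0,1)$ so that $t:=1+\beta/\alpha$ satisfies $c\log t>\beta$. Since $\PP(e^T>x\mid\pi)\le k/x$, we have
\[
\E[t^M\mid\pi]=t^k\,\E[e^{\beta T}\mid\pi]\le\frac{t^kk^\beta}{1-\beta}.
\]
So $\PP(M>K\mid\pi)\le t^{k-K}K^\beta/(1-\beta)$. This follows from Markov's inequality if $k\le K$ and is trivial if $k>K$. Combine it with \eqref{eq:pgf}, the estimate $(\alpha+\beta)_N/(\alpha)_N=O(N^\beta)$, \eqref{eq:split} and \eqref{eq:second} to get
\[
\|\Pi-\Pi_K\|_{\TV}=O\big((KN)^\beta\,t^{-(K-r)}\big),
\]
with a constant depending only on $\alpha$ and $\beta$. Since $\log(KN)=(1+o(1))\log(N(r+1))$, this tends to $0$.

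Let $c<\alpha$, and consider the limiting law in the proof of Proposition \ref{prop:lower}. There $k-r$ is a sum of independent Bernoulli variables with means $\alpha/(\alpha+i)$, $0\le i<N-r$. So $(k-r)/\log N\to\alpha$ in probability. Also $T$ is at least the maximum of $r$ standard exponential variables, so $M-k\ge\alpha\log(r+1)-o_{\PP}(\log N)$. Thus $M>K$ with probability tending to $1$. The truncation error is at least $\Pi(M>K)$, which completes the proof.
\end{proof}

\subsection{Pitman--Yor truncation}

\begin{proof}[Proof of Theorem \ref{thm:py}]
We use Proposition 22 of \citet{PY1997}. It states that for $\theta>0$, if each weight of a Dirichlet process with concentration $\theta$ is split according to an independent copy of the Pitman--Yor weights with parameters $(d,0)$, then the resulting ranked weights are those of a Pitman--Yor process with parameters $(d,\theta)$.

So under the parameters $(d,\theta)$, the vector $\Xi(\phi)$ has the law of $\sum_kW'_kP_k(\phi)$. Here the $W'_k$ are Dirichlet process weights with concentration $\theta$, and the $P_k$ are independent Pitman--Yor processes with parameters $(d,0)$. This sum is the mean of a Dirichlet process on $\R^r$. Its base measure, the law of $P_1(\phi)$, has a finite first moment and does not depend on $\theta$. Hence \eqref{eq:evid} holds for the Pitman--Yor evidence $m(\theta)=\sum_\pi p_\theta(\pi)\lambda(\pi)$ at every $\theta>0$.

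We may assume $r\le N$. Put $\theta:=\max(\alpha,r+1)$, and let $\Pi^\theta$ be the posterior with concentration $\theta$. By \eqref{eq:eppf},
\[
\frac{p_{\theta+1}(\pi)}{p_\theta(\pi)}=\frac{\theta+1}{\theta+N}\,H(|\pi|),\qquad H(k):=\prod_{i=1}^{k-1}\Big(1+\frac1{\theta+id}\Big).
\]
Therefore, by \eqref{eq:evid} with $\beta=1$,
\[
\E_{\Pi^\theta}H(C_N)=\frac{\theta+N}{\theta+1}\cdot\frac{m(\theta+1)}{m(\theta)}\le e^2\,\frac{\theta+N}{\theta+1}.
\]
From $\log(1+1/x)\ge1/(x+1)$ and comparison with an integral,
\[
H(k)\ge\Big(\frac{\theta+1+kd}{\theta+1+d}\Big)^{1/d}\ge\Big(\frac{kd}{\theta+2}\Big)^{1/d}.
\]
The ratio $p_\theta(\pi)/p_\alpha(\pi)$ is a nondecreasing function of $|\pi|$, so $C_N$ is stochastically no larger under $\Pi$ than under $\Pi^\theta$. Thus
\[
\E_\Pi\big[C_N^{1/d}\big]\le e^2\Big(\frac{\theta+2}d\Big)^{1/d}\frac{\theta+N}{\theta+1},
\]
which gives the first bound because $r\le N$.

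By \eqref{eq:BK} and \eqref{eq:labels}, $\PP(M>K\mid\pi)$ is at most $|\pi|^{1/d}K^{1-1/d}$ times a constant depending on $\alpha$ and $d$. The second bound therefore follows from the first.
\end{proof}

\subsection{Approximate rank}

\begin{proof}[Proof of Proposition \ref{prop:approx}]
In both the full and the truncated model, the posterior law of $(V,z)$ is the prior law reweighted by $\lambda(\pi)$. So the posterior expectation of a nonnegative function of $(V,z)$ under $\lambda$ is at most $D$ times its value under $\tilde\lambda$. The quantities in \eqref{eq:pgf} and Theorem \ref{thm:py} are such expectations. So are both terms on the right of \eqref{eq:split}, and that inequality holds for any kernel.
\end{proof}

\end{document}
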